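\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Products of Binary Polarizing Matrices with Larger Exponent than the Kronecker Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Yang proved that partial distances multiply under the Kronecker product of binary polarizing matrices, so that the exponent of the product is a weighted mean of the exponents of the factors. We construct products of the same size $l$ with larger exponent. If both factors have size at least $3$ and nondecreasing partial distances, an explicit product based on rank-metric codes lowers none of the partial distances of the Kronecker product and multiplies at least $l/18$ of them by $3/2$ or more. A second construction gives a gain when one factor has size $2$ and the other is an optimal matrix of size at least $5$. It follows that a Kronecker product of two binary polarizing matrices can have maximum exponent only for $l=4,6,8$. For any two factor sizes with product $l\ge9$, the best Kronecker product falls short of the best binary matrix by $\Theta(1/\log l)$.
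\end{abstract}

\begin{IEEEkeywords}
Polar codes, partial distances, exponent, Kronecker product, rank-metric codes, Plotkin construction.
\end{IEEEkeywords}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} achieve the capacity of symmetric binary-input memoryless channels under successive cancellation (SC) decoding. Korada, \c{S}a\c{s}o\u{g}lu and Urbanke \cite{KSU} replaced his $2\times2$ matrix by an arbitrary polarizing matrix $G$. They showed that the decay of the error probability is governed by an exponent $E(G)$, which depends only on the partial distances of $G$. They also began the study of $E_l$, the maximum exponent of a binary $l\times l$ matrix. Good kernels of particular sizes have since been obtained from code decompositions \cite{Presman} and by computer search \cite{Lin,Trofimiuk}.

Lee and Yang \cite{LY} determined what happens when matrices $A$ and $B$ of sizes $l_1$ and $l_2$ are combined by the Kronecker product. The partial distances multiply, and therefore
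\begin{equation}\label{eq:LY}
E(A\otimes B)=\frac{E(A)\ln l_1+E(B)\ln l_2}{\ln l},\qquad l=l_1l_2 .
\end{equation}
They used this formula to bound $E_l$ from below. Benammar {\it et al.} \cite{Benammar} obtained the corresponding weighted mean for multi-kernel polar codes, and Bhandari {\it et al.} \cite{Bhandari} studied the scaling exponent of such products. To our knowledge, (\ref{eq:LY}) has remained the best lower bound on $E_{l_1l_2}$ in terms of $E_{l_1}$ and $E_{l_2}$ that holds for all sizes.

We improve this bound for every pair of sizes for which an improvement is possible. For any $A$ and $B$ with $l_1,l_2\ge3$, we explicitly construct an $l\times l$ matrix $G$ with
\[
E(G)\ge E(A\otimes B)+\frac{\ln(3/2)}{18\ln l}.
\]
The construction, which we call the rank product, contains the Kronecker product as a special case. Repeated squaring with it drives the exponent to $1$, whereas Kronecker squaring leaves the exponent unchanged. A factor of size $2$ requires a different construction, the shifted product. It gives a strict gain when the other factor is optimal and has size at least $5$. Together the two constructions show that, for all $l_1,l_2\ge2$ with $l\ge9$,
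\[
\frac{\gamma}{\ln l}\le E_l-\max_{A,B}E(A\otimes B)\le\frac{5.28}{\ln l},
\]
where $\gamma>0$ is an absolute constant that we do not compute. For $l=4,6,8$ the difference is zero.

The rank product applies the codes of Delsarte \cite{Delsarte} and Gabidulin \cite{Gabidulin} within the generalized concatenation of Blokh and Zyablov \cite{BZ}. The use of rank to force a large Hamming weight is classical for codes of bilinear and quadratic forms \cite{Delsarte}, \cite[Ch.~15]{MS}. Berman, Shany and Tamo \cite{BST} recently constructed subcodes of large distance in products of Reed--Solomon codes. Trofimiuk and Trifonov \cite{TT} gave matrices of sizes $16$ and $32$ that are close to Kronecker powers and have exponent above $1/2$. The shifted product combines the $(u\,|\,u+v)$ construction with a covering argument of Gilbert--Varshamov type.

Section II fixes notation and collects facts about partial distances. Section III defines the two products and proves the weight bounds behind them. Section IV contains the main results, Section V gives numerical examples, and Section VI concludes.

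\section{Preliminaries}

\subsection{Basic Notation and Definitions}

Vectors and matrices are over $\F_2$, and all codes are linear. We write $w(v)$ for the Hamming weight of $v$, $\supp(v)$ for its support, and $\one$ for the all-one vector. The number of positions in $\supp(u)\setminus\supp(v)$ is denoted by $w(u\setminus v)$. A code is {\it even} if all its weights are even.

For a set $S$ of positions, $\F_2^S$ is the space of vectors supported in $S$. If a code $C$ has codimension $\rho$, then
\begin{equation}\label{eq:codim}
\operatorname{codim}(C+\F_2^S)=\rho-|S|+\dim(C\cap\F_2^S).
\end{equation}
This number is positive exactly when some nonzero word of the dual code $C^\perp$ vanishes on $S$.

Let $H$ be the binary entropy function and $V(n,t)=\sum_{i\le t}\binom ni$. For integers $0\le t\le n/2$ we have $2^{nH(t/n)}/(n+1)\le V(n,t)\le2^{nH(t/n)}$. An $[n,k,d]$ code satisfies the Hamming, Plotkin and Griesmer bounds \cite{MS}:
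\[
2^{n-k}\ge V\bigl(n,\lfloor\tfrac{d-1}2\rfloor\bigr),\qquad
d\le\frac{2^{k-1}n}{2^k-1},\qquad
n\ge\Gamma_k(d)\triangleq\sum_{i=0}^{k-1}\Bigl\lceil\frac d{2^i}\Bigr\rceil .
\]
For a code of codimension $\rho$, the Hamming bound and puncturing give
\begin{equation}\label{eq:ham}
d\ge3\ \Rightarrow\ n<2^\rho,\qquad d\ge4\ \Rightarrow\ n\le2^{\rho-1}.
\end{equation}

\subsection{Partial Distances and Exponent of a Polarizing Matrix}

\begin{definition}[\cite{KSU}]
Let $G$ be an invertible matrix of size $l\ge2$ with rows $g_1,\dots,g_l$. Put $C_i=\langle g_i,\dots,g_l\rangle$ and $C_{l+1}=\{0\}$. The $i$th {\it partial distance} $D_i=D_{G,i}$ is the least weight in the coset $g_i+C_{i+1}$. The {\it exponent} of $G$ is $E(G)=\frac1l\sum_i\log_lD_i$.
\end{definition}

An invertible matrix is {\it polarizing} if no column permutation makes it upper triangular. This holds whenever $E(G)>0$. At any fixed rate below capacity, polar codes of large length $N$ built from a polarizing matrix $G$ have SC error probability at most $2^{-N^\beta}$ for every $\beta<E(G)$ \cite{KSU}.

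It is convenient to write
\[
P(G)=\prod_{i=1}^lD_{G,i},\qquad \Lambda(G)=\frac1l\ln P(G)=E(G)\ln l .
\]
The maxima of $P$, $\Lambda$ and $E$ over invertible matrices of size $l$ are denoted by $P_l$, $\Lambda_l$ and $E_l$. A matrix attaining them is {\it optimal}. A matrix is {\it sorted} if it is invertible and $D_1\le\dots\le D_l$.

\begin{theorem}[\cite{LY}]\label{thm:LY}
For polarizing matrices $A$ and $B$ of sizes $l_1$ and $l_2$, we have $D_{A\otimes B,(i-1)l_2+j}=D_{A,i}D_{B,j}$. Hence $\Lambda(A\otimes B)=\Lambda(A)+\Lambda(B)$.
\end{theorem}

The facts in the next lemma are standard; see \cite{KSU,Lin}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[]
\item[i)] Every invertible matrix can be sorted by a row permutation without lowering its exponent.
\item[ii)] If $G$ is sorted, then $C_i$ has minimum distance $D_i$. In particular, $D_1=1$ and $D_2\le2$.
\item[iii)] If $G$ is sorted and $D_2=2$, then $D_i$ is even for all $i\ge2$.
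\item[iv)] If $G$ is sorted, then $D_{l-1}\le l-D_l/2$. Hence $D_{l-1}D_l\le l^2/2$ and $D_{l-1}\le2l/3$.
\item[v)] For $1\le j\le l$, any $l-j$ independent vectors of even weight in $\F_2^l$ are the last rows of an invertible matrix with $D_1\cdots D_j\ge2^{j-1}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If $D_k>D_{k+1}$, exchanging rows $k$ and $k+1$ replaces $(D_k,D_{k+1})$ by $(D_{k+1},D')$ with $D'\ge D_k$ \cite{KSU}. The sequence of partial distances decreases lexicographically, so finitely many exchanges prove i). Part ii) follows from the definition. Part iii) holds because the only $[l,l-1,2]$ code is the even-weight code. For iv), the weights of $g_{l-1}$ and $g_{l-1}+g_l$ add up to at most $D_l+2(l-D_l)$. For v), extend the vectors to a basis of the even-weight code and put a vector of odd weight on top.
\end{IEEEproof}

We also need a numerical form of the Gilbert--Varshamov bound of \cite{KSU}.

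\begin{lemma}\label{lem:GV}
For every $l\ge2$, $\ \ln l-2.64\le\Lambda_l\le\ln l$.
\end{lemma}
\begin{IEEEproof}
The upper bound is trivial. For the lower bound, choose $g_l,\dots,g_1$ in turn, each as far as possible from the span of those already chosen. The balls of radius $D_i$ around $C_{i+1}$ then cover $\F_2^l$. Thus $V(l,D_i)\ge2^i$ and $D_i\ge lH^{-1}(i/l)$, where $H^{-1}$ takes values in $[0,1/2]$. Since $H^{-1}$ is increasing and $H(x)\le x\log_2(e/x)$,
\[
\Lambda_l-\ln l\ge\int_0^1\ln H^{-1}(y)\,dy=-\ln2-\int_0^{1/2}\frac{H(x)}x\,dx\ge-\ln2-\frac1{\ln2}-\frac12>-2.64 .
\]
\end{IEEEproof}

The matrices
\[
G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
G_3=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\end{bmatrix}
\]
from \cite{Arikan} and \cite{LY} have partial distances $(1,2)$ and $(1,2,2)$. Maximum exponents for small sizes are known \cite{Lin}. We include a proof of the part that we use.

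\begin{lemma}\label{lem:small}
We have $P_2=2$, $P_3=4$, $P_4=16$, $P_6=128$ and $P_8=4096$. For $5\le l\le8$, every sorted optimal matrix has $D_4=2$ and $4\in\{D_{l-1},D_l\}$.
\end{lemma}
\begin{IEEEproof}
The five values are attained by $G_2$, $G_3$, $G_2^{\otimes2}$, $G_2\otimes G_3$ and $G_2^{\otimes3}$. Lemma \ref{lem:basic} v), applied to the $[5,1,4]$ and $[7,3,4]$ codes, gives $P_5\ge32$ and $P_7\ge512$. For $l\le4$ the upper bounds follow from Lemma \ref{lem:basic} ii) and iv).

Let $G$ be sorted and optimal with $5\le l\le8$. By (\ref{eq:ham}), $D_3\le2$ and $D_4\le3$, and $D_4\le2$ if $l=8$. If $l=7$, then $D_3D_4\le4$, because $D_4=3$ makes $C_4$ a perfect code and forces $D_3=1$. The Plotkin bound gives $D_{l-2}\le4$. If $D_2=1$, these bounds and Lemma \ref{lem:basic} iv) give $P(G)\le24,\,108,\,384,\,2048$ for $l=5,6,7,8$, respectively. This contradicts optimality.

Hence $D_2=D_3=D_4=2$, and the later partial distances are even. For $l=5$, optimality gives $D_5=4$. For $l\ge6$, the value $D_{l-1}=2$ would give $P(G)\le2^{l-2}l$, which is too small. Since $D_{l-1}\le2l/3<6$, we get $D_{l-1}=4$. Then $D_l\le2(l-4)$, so $P_6\le128$ and $P_8\le4096$.
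\end{IEEEproof}

\section{Weight Bounds Associated with the Rank and Shifted Products}

We first recall the nested rank-metric codes of Delsarte and Gabidulin.

\begin{lemma}[\cite{Delsarte,Gabidulin}]\label{lem:mrd}
Let $\mu=\min(m,m')$ and $\nu=\max(m,m')$. The space of $m\times m'$ matrices has a basis $M_1,\dots,M_{\mu\nu}$ such that, for each $s$, every nonzero matrix in $\langle M_s,\dots,M_{\mu\nu}\rangle$ has rank at least $\lceil s/\nu\rceil$.
\end{lemma}
\begin{IEEEproof}
Up to transposition, the matrices are the $\F_2$-linear maps from a fixed $\mu$-dimensional subspace of $\F_{2^\nu}$ to $\F_{2^\nu}$. For $1\le r\le\mu$, consider the maps $x\mapsto\sum_{i=0}^{\mu-r}c_ix^{2^i}$ with $c_i\in\F_{2^\nu}$. A nonzero polynomial of this form has at most $2^{\mu-r}$ roots, so its map has rank at least $r$. These maps therefore form nested spaces of dimensions $\nu(\mu-r+1)$. Take a basis adapted to this chain.
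\end{IEEEproof}

Let $A$ and $B$ be invertible matrices with rows $a_1,\dots,a_{l_1}$ and $b_1,\dots,b_{l_2}$. For intervals $I\subseteq\{1,\dots,l_1\}$ and $J\subseteq\{1,\dots,l_2\}$, put
\[
\alpha_I=\min_{i\in I}D_{A,i},\qquad\beta_J=\min_{j\in J}D_{B,j}.
\]

\begin{lemma}\label{lem:weight}
Let $M$ be an $l_1\times l_2$ matrix such that $M_{ij}=0$ whenever $i<\min I$, and whenever $i\in I$ and $j<\min J$. If the $I\times J$ submatrix of $M$ has rank at least $r\ge1$, then
\[
w\Bigl(\sum_{i,j}M_{ij}\,a_i\otimes b_j\Bigr)\ge\alpha_I\,\Gamma_r(\beta_J).
\]
\end{lemma}
\begin{IEEEproof}
Put $y_i=\sum_jM_{ij}b_j$, with entries $y_{i,t}$. The weight in question is $\sum_{t=1}^{l_2}w\bigl(\sum_iy_{i,t}a_i\bigr)$.

Choose $r$ indices $i\in I$ that give independent rows of the submatrix. Expand a nontrivial sum of the corresponding $y_i$ in the basis $b_1,\dots,b_{l_2}$. Its first nonzero coefficient has index in $J$, so its weight is at least $\beta_J$. By the Griesmer bound, the supports of these $y_i$ together contain at least $\Gamma_r(\beta_J)$ positions $t$. For each such $t$, the first nonzero coefficient of $\sum_iy_{i,t}a_i$ has index in $I$, so this vector has weight at least $\alpha_I$.
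\end{IEEEproof}

\begin{definition}\label{def:rank}
Partition $\{1,\dots,l_1\}$ into intervals $I$ and $\{1,\dots,l_2\}$ into intervals $J$. For each pair $(I,J)$, take the basis $(M_s)$ of $I\times J$ matrices from Lemma \ref{lem:mrd}. The {\it rank product} $A\boxtimes B$ for these partitions has the rows
\[
g_{I,J,s}=\sum_{i\in I,\ j\in J}(M_s)_{ij}\,a_i\otimes b_j,\qquad1\le s\le|I||J|,
\]
in the lexicographic order of $(I,J,s)$.
\end{definition}

The rank product is invertible, since it arises from $A\otimes B$ by a change of basis within each block $I\times J$ and a permutation of rows.

The second product modifies $G_2\otimes B$. For $u,v\in\F_2^n$, write $[u,v]=(u+v\,|\,u)\in\F_2^{2n}$. Then
\begin{equation}\label{eq:uv}
w([u,v])=w(v)+2\,w(u\setminus v),
\end{equation}
and the rows of $G_2\otimes B$ are the vectors $[0,b_i]$ and $[b_j,0]$. Whenever this product is discussed, $D_i$ and $C_i$ refer to $B$.

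\begin{definition}\label{def:shift}
Let $B$ be sorted of size $n$. Choose a permutation $\sigma$ of the $n$ positions, vectors $z_1,\dots,z_n\in\F_2^n$, and positive integers $e_1\le\dots\le e_n$ with $e_j\le2D_j$. Form the rows
\[
p_j=[b_j,0]\ \text{ with label }e_j,\qquad q_i=[z_i,\sigma b_i]\ \text{ with label }D_i .
\]
List them by nondecreasing label, keeping the order within each family and putting $p_j$ before $q_i$ when the labels agree. The resulting invertible matrix is a {\it shifted product} of $G_2$ and $B$.
\end{definition}

\begin{lemma}\label{lem:shift}
Every row of a shifted product has partial distance at least its label. Moreover, fix $k$ and let $C=\langle b_j:e_j>D_k\rangle$. The partial distance of $q_k$ is
\[
\min\bigl\{w(v)+2w(u\setminus v):\ v\in\sigma(b_k+C_{k+1}),\ u\in z_k+\phi(v)+C\bigr\},
\]
where $\phi(v)=\sum_{i>k}\epsilon_iz_i$ for $v=\sigma(b_k+\sum_{i>k}\epsilon_ib_i)$.
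\end{lemma}
\begin{IEEEproof}
Let $[u,v]$ be the sum of a given row and some later rows. If some $q_i$ occurs in the sum, take the least such $i$. Then $w([u,v])\ge w(v)\ge D_i$, which is at least the label of the given row. Otherwise the given row is some $p_j$ and $v=0$, so the weight is $2w(u)\ge2D_j\ge e_j$. The formula follows from (\ref{eq:uv}), because the rows after $q_k$ are the $q_i$ with $i>k$ and the $p_j$ with $e_j>D_k$.
\end{IEEEproof}

\begin{lemma}\label{lem:gain}
Fix $\sigma$, the labels and $k$. Let $C$ be as in Lemma \ref{lem:shift}, and set $z_i=0$ for $i\ne k$. Let $c\ge1$. Suppose that $\sigma(b_k+C_{k+1})$ has at most $2^c$ words of weight $D_k$, and that $C+\F_2^S$ has codimension at least $c$ for the support $S$ of each of them. Then, for some $z_k$, the partial distance of $q_k$ exceeds $D_k$. It is at least $D_k+2$ if every word of the coset has weight $D_k$.
\end{lemma}
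\begin{IEEEproof}
The subspaces $C+\F_2^S$ all contain $0$, so their union has at most $2^c(2^{n-c}-1)+1<2^n$ elements. Take $z_k$ outside the union. Then $w(u\setminus v)\ge1$ for every $u\in z_k+C$ and every word $v$ of weight $D_k$ in the coset. Now apply Lemma \ref{lem:shift}.
\end{IEEEproof}

\section{Main Results}

We begin with the partial distances of the rank product.

\begin{theorem}\label{thm:pd}
For any invertible $A$ and $B$ and any partitions into intervals, the row $g_{I,J,s}$ of $A\boxtimes B$ has partial distance at least
\[
\alpha_I\,\Gamma_r(\beta_J)\ \ge\ (2-2^{1-r})\,\alpha_I\beta_J,\qquad\text{where }r=\Bigl\lceil\frac{s}{\max(|I|,|J|)}\Bigr\rceil .
\]
\end{theorem}
\begin{IEEEproof}
Consider the sum of $g_{I,J,s}$ and some later rows. Its coefficient matrix $M$ has the zero pattern required in Lemma \ref{lem:weight}. The $I\times J$ submatrix of $M$ is a nonzero element of $\langle M_s,\dots,M_{|I||J|}\rangle$, so its rank is at least $r$ by Lemma \ref{lem:mrd}. Lemma \ref{lem:weight} gives the bound.
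\end{IEEEproof}

\noindent{\bf Remark}: If all intervals are singletons, then $A\boxtimes B=A\otimes B$, and the bound is $D_{A,i}D_{B,j}$. The product of two coset words of least weight attains it, so Theorem \ref{thm:LY} is recovered.

\medskip

For a sorted matrix, the {\it level partition} consists of the maximal intervals on which the partial distance is constant.

\begin{theorem}\label{thm:rank}
Let $A$ and $B$ be sorted matrices of sizes $l_1,l_2\ge3$, let $l=l_1l_2$, and use the level partitions. The rows of $A\boxtimes B$ can be matched with those of $A\otimes B$ so that no partial distance decreases and at least $l/18$ of them grow by a factor of $3/2$ or more. Hence
\[
E(A\boxtimes B)\ge E(A\otimes B)+\frac{\ln(3/2)}{18\ln l}.
\]
\end{theorem}
\begin{IEEEproof}
We first show that, in a sorted matrix of size $n\ge3$, at least $n/3$ rows lie in levels of size at least $2$. By Lemma \ref{lem:basic} iv), there are at most $2n/3+1$ levels. If all were singletons, then $D_i=i$ for all $i$, contrary to Lemma \ref{lem:basic} iii). So at most $2n/3$ levels are singletons, which proves the claim.

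All $|I||J|$ partial distances of $A\otimes B$ in the block $I\times J$ equal $\alpha_I\beta_J$. By Theorem \ref{thm:pd}, those of $A\boxtimes B$ in this block are at least as large, and all but $\max(|I|,|J|)$ of them are at least $\frac32\alpha_I\beta_J$. If $|I|,|J|\ge2$, the latter make up at least half of the block. Summing over these blocks gives at least $\frac12\cdot\frac{l_1}3\cdot\frac{l_2}3$ rows.
\end{IEEEproof}

By Lemma \ref{lem:basic} i), the same gain in exponent is available for arbitrary polarizing matrices of sizes at least $3$, after sorting their rows. Longer intervals give more when the factors are large and far from optimal.

\begin{corollary}\label{cor:square}
Let $A$ be sorted of size $n\ge3$. For suitable partitions,
\[
E(A\boxtimes A)\ge\frac{1+E(A)}2-\frac{\ln\ln n+4}{2\ln n}.
\]
Hence repeated squaring and sorting, started from $A$, gives matrices whose exponents tend to $1$.
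\end{corollary}
\begin{IEEEproof}
Let $m=\lceil n/\ln n\rceil\le n$, and use intervals whose sizes lie in $[m,2m)$. Apply Theorem \ref{thm:pd} with $\Gamma_r(\beta_J)\ge r$. In a block with $\mu=\min(|I|,|J|)$, the average of $\ln r$ is $(\ln\mu!)/\mu\ge\ln m-1$. The average of $\ln\alpha_I$ over all rows is at least
\[
\Lambda(A)-\frac{2m}n\sum_I\ln\frac{D_{A,\max I}}{D_{A,\min I}}\ge\Lambda(A)-\frac{2m\ln n}n\ge\Lambda(A)-3 .
\]
Thus $\Lambda(A\boxtimes A)\ge\Lambda(A)+\ln n-\ln\ln n-4$. Dividing by $2\ln n$ gives the bound. Each squaring therefore halves $1-E$, up to an error that tends to zero.
\end{IEEEproof}

The levels of $G_2$ are singletons, so the proof of Theorem \ref{thm:rank} gives nothing for a factor of size $2$. For that case we use the shifted product.

\begin{theorem}\label{thm:two}
Let $B$ be a sorted optimal matrix of size $n\ge5$. Then some shifted product $G$ of $G_2$ and $B$ satisfies $E(G)>E(G_2\otimes B)$.
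\end{theorem}
\begin{IEEEproof}
Suppose not. Unless stated otherwise, we take $e_j=2D_j$ and let $\sigma$ be the identity. The product of the labels is then $P(G_2\otimes B)$. So the hypothesis of Lemma \ref{lem:gain} must fail for every $k$ and every $\sigma$.

The code $C$ attached to the index $k$ has minimum distance greater than $D_k/2$ and codimension
\[
\rho_k=|\{j:2D_j\le D_k\}| .
\]
Let $v\in b_k+C_{k+1}$ have weight $D_k$ and support $S$. Then $C\cap\F_2^S=\{0,v\}$, since any further word $u$ would give two nonzero codewords $u$ and $u+v$ of total weight $D_k$. By (\ref{eq:codim}),
\begin{equation}\label{eq:res}
\operatorname{codim}(C+\F_2^S)=\rho_k-D_k+1 .
\end{equation}
The last two cosets have at most two words each. Lemma \ref{lem:gain} with $c=1$ therefore forces
\begin{equation}\label{eq:tight}
\rho_k=D_k-1\qquad\text{for }k\in\{n-1,n\}.
\end{equation}

For $5\le n\le8$, Lemma \ref{lem:small} provides such a $k$ with $D_k=4$ and $\rho_k\ge4$, contrary to (\ref{eq:tight}). So $n\ge9$.

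Next, $D_{n-1}\ge3$. To see this, put $m=\lfloor n/8\rfloor$ and form a block diagonal matrix from $m$ copies of $G_2^{\otimes3}$ and, if $n>8m$, a block given by Lemma \ref{lem:basic} v). It shows that $P_n\ge2^{n+4m-1}>2^{n-2}n$, whereas $D_{n-1}\le2$ would imply $P(B)\le2^{n-2}n$.

We claim that if $k\in\{n-1,n\}$ and $D_k\le n-2$, then $b_k+C_{k+1}$ has two words of weight $D_k$. Suppose that it has only one word $v$ of this weight, and put $t=n-D_k\ge2$. If $C^\perp$ had a nonzero word of weight at most $t$, some $\sigma$ would move $v$ off the support of that word, and Lemma \ref{lem:gain} would apply. So $C^\perp$ has minimum distance at least $t+1$. By (\ref{eq:tight}), it has dimension $D_k-1\ge2$ and codimension $t+1$. The Griesmer bound gives
\[
n\ge(t+1)+\lceil(t+1)/2\rceil+(D_k-3),
\]
so $t\in\{2,3\}$. In both cases (\ref{eq:ham}) gives $n\le8$. This contradiction proves the claim.

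For $k=n$ the coset has a single word, so $D_n\ge n-1$. Put $d=D_{n-1}$. Lemma \ref{lem:basic} iv) gives $d\le(n+1)/2\le n-2$. By the claim, both $v_1=b_{n-1}$ and $v_2=b_{n-1}+b_n$ have weight $d$. Let $S_1,S_2$ be their supports, and let $\delta=|S_1\cap S_2|$. Then $D_n=2(d-\delta)$ and $\delta\le n-D_n\le1$. If $D_n=n-1$ and $\delta=0$, then $\rho_n=n-1=D_n$, contrary to (\ref{eq:tight}). Therefore
\[
\delta\in\{0,1\},\qquad D_n=n-\delta,\qquad n=2d-\delta,\qquad d\ge5 .
\]

From now on $C$ is the code attached to $k=n-1$. By (\ref{eq:tight}) and (\ref{eq:res}), $C=C_d$ and
\begin{equation}\label{eq:full}
C+\F_2^{S_1}=C+\F_2^{S_2}=\F_2^n .
\end{equation}
For each position $y\notin S_1$, there is thus a word $c_y\in C$ whose only nonzero entry outside $S_1$ is at $y$. These words and $v_1$ form a basis of $C$. The weights of $c_y$ and $c_y+v_1$ both exceed $d/2$ and add up to $d+2$. In particular, if $d$ is even, then $c_y$ has exactly $d/2$ ones in $S_1$. There are three cases.

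\smallskip
Case 1) $d$ is odd: The minimum distance of $C$ is $D_d=(d+1)/2$. This is less than $D_{n-1}$, so $d<n-1$. Lower the label $e_d$ from $d+1$ to $d$. The sequence $(e_j)$ stays nondecreasing, and the code attached to $k=n-1$ becomes $C_{d+1}$. This code has codimension $d$ and contains $v_1$ and $v_2$. By (\ref{eq:codim}), Lemma \ref{lem:gain} applies with $c=1$ and gives $q_{n-1}$ partial distance at least $d+2$. The rows $p_d$ and $q_{n-1}$ now contribute at least $d(d+2)$ to $P(G)$, in place of $(d+1)d$. Hence $P(G)>P(G_2\otimes B)$, a contradiction.

\smallskip
Case 2) $d\equiv0\pmod4$: The word $v_1$ is orthogonal to itself and to every $c_y$, so $v_1\in C^\perp$. If $\delta=1$, then $v_1$ is not orthogonal to $v_2\in C$, which is impossible. If $\delta=0$, then $v_1$ vanishes on $S_2$, contrary to (\ref{eq:full}).

\smallskip
Case 3) $d\equiv2\pmod4$: Now $C$ is even, so $\one\in C^\perp$. The minimum distance of $C$ is $d/2+1\ge4$.

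The code $C^\perp$ cannot contain two nonzero words that have disjoint supports and weights at most $n/2$. Indeed, $S_1\setminus S_2$ and $S_2\setminus S_1$ both have size $\lfloor n/2\rfloor$. For a suitable $\sigma$, one of the two words would vanish on $\sigma S_1$ and the other on $\sigma S_2$, and Lemma \ref{lem:gain} would apply.

Let $h\in C^\perp\setminus\{0,\one\}$. No other nonzero word $h'\in C^\perp$ is supported in $\supp(h)$. Otherwise $h'$, $h+h'$ and $\one+h$ would have disjoint supports, and the two lightest would be a pair of the kind just excluded. The words of $C^\perp$ supported in $\supp(h)$ form a space of dimension at least $w(h)-\dim C$, so $w(h)\le\dim C+1=n-d+2$. The same bound holds for $\one+h$. Hence $|n-2w(h)|\le4$.

Since $C$ has no word of weight $2$, we also have
\begin{equation}\label{eq:moment}
\sum_{h\in C^\perp}(n-2w(h))^2=\sum_{x,y=1}^n\ \sum_{h\in C^\perp}(-1)^{h_x+h_y}=n\,2^{d-1}.
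\end{equation}
The words $0$ and $\one$ contribute $2n^2$, and every other word contributes at most $16$. Thus $(n-16)2^{d-1}\le2n^2\le8d^2$. This fails for $d\ge10$, where $n\ge19$. So $d=6$ and $n\in\{11,12\}$.

Let $n=12$. Then $b_n=\one$, so $C^\perp$ is even. It has no word $h$ of weight $6$, since $h$ and $\one+h$ would be an excluded pair. The left side of (\ref{eq:moment}) is therefore $2\cdot144+30\cdot16=768$, while the right side is $384$.

Let $n=11$. Then $D_{11}=10$, and (\ref{eq:tight}) gives $D_9\le5$ and $D_5\le3$. Since $C=C_6$ is even with minimum distance $4$, we get $D_6=\dots=D_9=4$. If $D_5=3$, then $D_2=1$ by Lemma \ref{lem:basic} iii), and $D_3,D_4\le2$ by (\ref{eq:ham}). This gives $D_1\cdots D_5\le12$. By Lemma \ref{lem:basic} v), the first five rows could be replaced to make this product at least $16$, contrary to optimality. So $D_5\le2$ and $\rho_9=5$. The coset $b_9+C_{10}$ has four words, and the codimension in (\ref{eq:res}) for $k=9$ is $2$. Lemma \ref{lem:gain} applies with $c=2$, which is the final contradiction.
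\end{IEEEproof}

For large $n$, a positive fraction of the rows can be improved at once.

\begin{theorem}\label{thm:twolarge}
For all sufficiently large $n$ and every sorted optimal matrix $B$ of size $n$, some shifted product $G$ satisfies
\[
E(G)\ge E(G_2\otimes B)+\frac{3\cdot10^{-5}}{\ln(2n)}.
\]
\end{theorem}
\begin{IEEEproof}
Take $e_j=2D_j$, let $\sigma$ be the identity, and put $t=\lfloor n/1000\rfloor$. Consider an index $k$ with $0.98n\le k\le n-5$. The Plotkin bound gives $D_k\le32n/63<0.51n$. Also $D_k\ge0.04n$, since otherwise $\Lambda(B)<\ln n+0.98\ln0.04<\ln n-3$, contrary to Lemma \ref{lem:GV}.

The code $C$ attached to $k$ corrects $\lfloor D_k/4\rfloor$ errors. The concave function $H(x/4)-x$ exceeds $0.04$ at $x=0.04$ and at $x=0.51$, and hence between them. By the Hamming bound, the codimension of $C$ satisfies
\[
\rho_k\ge nH\bigl(D_k/(4n)\bigr)-O(\log n)\ge D_k+0.04n-O(\log n),
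\]
uniformly in $k$ and $B$.

Choose $z_n,\dots,z_1$ in this order. By Lemma \ref{lem:shift}, the partial distance of $q_k$ is fixed once $z_k$ is chosen. If it is at most $D_k+2t$, then $z_k\in u+\phi(v)+C$ for some $v\in b_k+C_{k+1}$ with $w(v)\le D_k+2t$ and some $u$ with $w(u\setminus v)\le t$. There are at most $2^{n-k}$ choices of $v$, and for each at most $2^{D_k+2t}V(n,t)$ choices of $u$. The fraction of such vectors $z_k$ is therefore at most
\[
2^{n-k}\,2^{D_k+2t}\,V(n,t)\,2^{-\rho_k}\le2^{(0.02+0.002+H(0.001)-0.04)n+O(\log n)} .
\]
Since $H(0.001)<0.012$, this is less than $1$ for large $n$.

So $0.02n-O(1)$ of the $2n$ rows can be given partial distances that exceed their labels by a factor of at least $1+2t/(0.51n)$. The other rows have partial distances at least their labels. Hence
\[
\Lambda(G)-\Lambda(G_2\otimes B)\ge0.01\ln\Bigl(1+\frac{0.002}{0.51}\Bigr)-o(1)\ge3.9\cdot10^{-5}-o(1).
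\]
\end{IEEEproof}

We can now compare the best Kronecker product with the best matrix for all factor sizes.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ with the following property. Let $l_1,l_2\ge2$ and $l=l_1l_2$. Let $K(l_1,l_2)$ be the maximum of $E(A\otimes B)$ over binary polarizing matrices $A$ and $B$ of sizes $l_1$ and $l_2$. If $l\in\{4,6,8\}$, then $E_l=K(l_1,l_2)$. Otherwise
\[
\frac\gamma{\ln l}\le E_l-K(l_1,l_2)\le\frac{5.28}{\ln l}.
\]
When $l_1,l_2\ge3$, the constant $\gamma$ may be replaced by $\frac1{18}\ln\frac32$.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:LY},
\[
\Delta\triangleq\bigl(E_l-K(l_1,l_2)\bigr)\ln l=\Lambda_l-\Lambda_{l_1}-\Lambda_{l_2}.
\]
Lemma \ref{lem:small} gives $P_{2n}=2^nP_n^2$ for $n=2,3,4$, so $\Delta=0$ for $l\le8$. Lemma \ref{lem:GV} gives $\Delta\le5.28$. For $l_1,l_2\ge3$, apply Theorem \ref{thm:rank} to sorted optimal matrices.

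In the remaining case the sizes are $2$ and $n\ge5$. Then $\Delta>0$ by Theorem \ref{thm:two}, and $\Delta\ge3\cdot10^{-5}$ for all but finitely many $n$ by Theorem \ref{thm:twolarge}. The infimum over $n\ge5$ is therefore positive.
\end{IEEEproof}

With several factors the gains accumulate.

\begin{corollary}
Let $A_1,\dots,A_N$ be polarizing matrices of sizes $l_1,\dots,l_N\ge3$, and let $l=l_1\cdots l_N$. Successive sorting and rank products give a matrix $G$ of size $l$ with
\[
E(G)\ge E(A_1\otimes\dots\otimes A_N)+\frac{(N-1)\ln(3/2)}{18\ln l}.
\]
\end{corollary}
\begin{IEEEproof}
Apply Lemma \ref{lem:basic} i) and Theorem \ref{thm:rank} $N-1$ times, and use the additivity of $\Lambda$ in Theorem \ref{thm:LY}.
\end{IEEEproof}

\section{Design Examples}

All rank products in this section use the level partitions. The partial distances of $G_3\boxtimes G_3$ are at least $1,2,2,2,2,4,4,6,6$. Its exponent is thus at least $0.4616$, compared with $0.4206$ for $G_3\otimes G_3$.

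Let $G_4$ and $G_8$ be the sorted forms of $G_2^{\otimes2}$ and $G_2^{\otimes3}$. In $G_4\boxtimes G_4$, two partial distances rise from $4$ to $6$. The exponent rises from $1/2$ to $0.51828$, the value obtained in \cite{KSU} by shortening a BCH matrix.

For a shifted product, let $B$ have the rows $10000$, $01100$, $00110$, $00011$, $11110$. Its partial distances are $1,2,2,2,4$. Take $e_j=2D_j$, the identity permutation, $z_5=00001$, and $z_i=0$ for $i<5$. Then $q_5=(11111\,|\,00001)$ has partial distance $6$ instead of $4$. The exponent is at least $0.4691$, compared with $0.4515$ for $G_2\otimes B$.

Table \ref{tab} compares the bound of Theorem \ref{thm:pd} with entries of \cite[Table II]{LY}. It uses two BCH-based matrices of \cite{KSU}. The matrix $G_{{\rm S},16}$ has partial distances $1,2,2,2,2,4,4,4,4,6,6,8,8,8,8,16$. The matrix $G_{{\rm S},31}$ has the partial distance $1$ once and each of $2,4,6,8,12,16$ five times. The table compares product constructions only. We do not claim that its entries are the largest known exponents for these sizes.

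\begin{table}[ht]
\caption{Kronecker products from \cite{LY} and rank products of the same size.}\label{tab}
\centering
\begin{tabular}{|c||c|c||c|c|}
\hline
$l$ & Kronecker product & Exponent & Rank product & Exponent at least\\
\hline\hline
$48$ & $G_2\otimes G_{{\rm S},24}$ & $0.5037$ & $G_3\boxtimes G_{{\rm S},16}$ & $0.5211$\\
\hline
$64$ & $G_2^{\otimes2}\otimes G_{{\rm S},16}$ & $0.5122$ & $G_8\boxtimes G_8$ & $0.5465$\\
\hline
$93$ & $G_3\otimes G_{{\rm S},31}$ & $0.5009$ & $G_3\boxtimes G_{{\rm S},31}$ & $0.5296$\\
\hline
$124$ & $G_2^{\otimes2}\otimes G_{{\rm S},31}$ & $0.5188$ & $G_4\boxtimes G_{{\rm S},31}$ & $0.5391$\\
\hline
$128$ & $G_2^{\otimes3}\otimes G_{{\rm S},16}$ & $0.5104$ & $G_8\boxtimes G_{{\rm S},16}$ & $0.5533$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

For binary matrices, the weighted mean of Lee and Yang can be exceeded whenever the product has size $l\ge9$. For optimal factors, the largest possible gain has order $1/\log l$. The guarantee for the rank product is computed from the partial distances of the factors alone, as it is for the Kronecker product.

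Two questions remain open. Our constant for a factor of size $2$ is very small, and we do not know its best value. We have also not bounded the cost of SC decoding for the new products, which need not inherit the recursive decoder of a Kronecker product.

\end{document}
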